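# Deciding Whether a Stochastic Linear Language Is Deterministic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic deterministic linear languages have a canonical grammar and can be identified with probability one from positive examples. Membership in this class cannot be read off a grammar, since a highly ambiguous grammar may generate a deterministic language. Without probabilities, membership is undecidable. We prove that it is decidable for stochastic linear grammars with rational probabilities. Our algorithm takes any such grammar, decides whether a stochastic deterministic linear grammar generates the same distribution, and builds one if so. The result also holds for rational weights of either sign. Determinizability over the rationals was known to be decidable for weighted finite automata. To reach linear grammars, we regard the quotients of a language, modulo regular series, as vectors over a skew field. We give no efficient bound on the running time.

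## 1 Introduction

Most guarantees for learning stochastic languages from strings rest on determinism. State merging identifies stochastic deterministic finite automata [CO94]. De la Higuera and Oncina [dlHO03], building on [dlHO02], carried the method to *stochastic deterministic linear* (SDL) grammars. They repeatedly take a quotient by a letter, remove the longest common suffix and renormalize. For an SDL language this produces finitely many stochastic languages, which are the non-terminals of a canonical grammar.

The reach of such a guarantee is a property of distributions and not of rules. The palindromes and the non-palindromes have linear grammars, and a suitable mixture of the two is generated by an automaton with one state. The palindromes of even length support an SDL language, whereas the same geometric weighting of all palindromes is not SDL. The canonical construction recognizes the positive cases by stopping, but gives no answer in the others.

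For finite automata this is the determinizability problem. It was studied for transducers by Choffrut [Cho77], and for restricted weighted automata in connection with speech processing [Moh97, AM03]. Over the rationals it was settled by Bell and Smertnig [BS23], and a recent preprint places it in polynomial space [Pre26]. These results depend on the quotients of a regular series spanning a space of finite dimension, which fails for linear grammars. For linear grammars without weights the problem is undecidable, by a classical argument recalled in Section 5.

We prove the following.

**Theorem 1.** *There is an algorithm that takes a linear grammar with rational weights and decides whether a weighted deterministic linear grammar generates the same series. If so, it returns one. In particular, it is decidable whether a stochastic linear grammar with rational probabilities generates an SDL language, and in that case an SDL grammar for the language can be computed.*

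No assumption is made on ambiguity, and the strings carry no marker for the centre of a derivation. We know of no earlier decision procedure of this kind for weighted linear grammars.

Several tools come from elsewhere. Harju and Karhumäki [HK91] embedded series in a skew field to compare multitape automata, and linear dependence with series as coefficients is central to Sénizergues' work on deterministic pushdown automata [Sén01]. We also use the finite-rank commutators of Connes, as in Duchamp and Reutenauer [DR97], and a rank argument from the theory of finite matrix semigroups [MS77, Jac77].

Section 2 gives the definitions. Section 3 extracts a deterministic skeleton from a linear grammar, up to regular terms. Section 4 decides whether those terms can be absorbed. The longer proofs are in the appendix.

## 2 Definitions

### 2.1 Series and Grammars

Let Σ be a finite alphabet and λ the empty string. We write $w_{\le k}$ for the prefix of w of length k, and $w_{(j,k]}$ for the factor in positions j+1, …, k. A *series* is a map g: Σ\* → ℚ, and its *support* supp g is the set where it is nonzero. Series are multiplied by concatenation. A *polynomial* is a series of finite support. The quotients of g are

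$$(\partial_u g)(w)=g(uw),\qquad (g/v)(w)=g(wv).$$

We extend $\partial_x g$ and g(x) linearly to polynomials x.

A series is *regular* (the usual term is rational) if a weighted finite automaton computes it. Equivalently, its left quotients span a space of finite dimension over ℚ. Its two-sided quotients then do so too [BR11].

A *weighted linear grammar* has finitely many rules X → uYv with uv ≠ λ, or X → u, each with a rational weight. The weight of a string is the sum, over its derivations, of the product of the rule weights. The resulting series is called *linear*. Rules X → Y can be removed from a stochastic grammar by solving a linear system, so we ignore them. By the usual constructions, linear series are effectively closed under linear combinations, quotients, multiplication on either side by a regular series, and restriction to a regular language.

Any finitely many linear series can be written as Fv with v ∈ ℚⁿ. Here F is the row of series generated by the non-terminals of one grammar with rules X → aY, X → Ya and X → λ. Thus

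$$F=e+\sum_a aFL_a+FR,$$

where e and the $L_a$ are constant and the entries of R are linear combinations of letters. Hence $F=eR^*+\sum_a aFL_aR^*$. Put $A_a=L_aR^*$, $A_\lambda=\mathrm{Id}$ and $A_{ua}=A_aA_u$, and extend linearly. Then for every polynomial x,

$$\partial_xF=FA_x+b_x, \tag{1}$$

where $A_x$ and $b_x$ have computable regular entries and $b_\lambda=0$.

### 2.2 Deterministic and Stochastic Languages

A weighted linear grammar G is *deterministic* if its rules have the form X → aYz or X → λ, with at most one rule of the first form for each pair (X, a). A series is *deterministic* if such a grammar generates it. An SDL grammar [dlHO03] is a deterministic grammar without useless symbols in which the weights of the rules of each non-terminal form a probability distribution.

Let G be deterministic and generate f, and let $G_X$ be the series generated by X. For each string u there is at most one derivation S ⇒\* u q(u) s(u), where q(u) is a non-terminal and s(u) a string. We call it the *run* on u, and write c(u) ≠ 0 for its weight. Then

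$$(\partial_uf)/s(u)=c(u)\,G_{q(u)}.$$

Each w ∈ supp f has a unique *centre* κ, for which $w=w_{\le\kappa}\,s(w_{\le\kappa})$. For i ≤ κ, the string $s(w_{\le i})$ is a suffix of w, and $i+|s(w_{\le i})|\le|w|$.

The displayed identity has two consequences. First, if f has rational values and G has real weights, rescaling the non-terminals makes the weights rational. Second, if f is a probability distribution, every useful $G_X$ can be rescaled to be one. This turns G into an SDL grammar, and the scaling factors solve a linear system. So the stochastic part of Theorem 1 follows from the weighted part.

### 2.3 A Skew Field of Series

Let Φ be the free group on Σ. The *degree* of an element is the sum of its exponents. Fix a total order on Φ that is invariant under left and right multiplication and compares degrees first.

The series on Φ with well-ordered support form a skew field 𝕄, by the Malcev–Neumann theorem [Coh95]. It contains every series on Σ\*. The degrees in the support of any element of 𝕄 are bounded below, and least terms multiply.

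Let D be the smallest skew subfield of 𝕄 containing ℚ and Φ. It contains the regular series. It is the free field on Σ [Lew74], whose word problem is decidable [Coh73], so linear algebra over D is effective.

We write ḡ for the image of g in the right D-space 𝕄/D. Two nonzero vectors v, v′ of a right D-space are *similar* if v = v′ct for some c ∈ ℚ∖{0} and t ∈ Φ. The pair (c, t) is then unique.

Extend $\partial_u$ to 𝕄 by keeping the terms whose reduced word begins with u and removing that prefix. The next lemma uses the commutator argument of [DR97]. Its second part goes back to Fliess [Fli70].

**Lemma 1.**

1. *For each r ∈ D there is a finite-dimensional ℚ-space $E_r\subseteq D$ containing $\partial_u(gr)-(\partial_ug)r$ for all g ∈ 𝕄 and u ∈ Σ\*. In particular, $\partial_u$ acts D-linearly on 𝕄/D.*
2. *A series on Σ\* belongs to D if and only if it is regular.*
3. *For each ε ∈ Σ ∪ Σ⁻¹, keeping only the terms whose reduced word ends in ε maps D into D.*

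*Proof.* Let $P_\varepsilon$ keep the terms whose reduced word begins with ε, and put $C_r(g)=P_\varepsilon(gr)-(P_\varepsilon g)r$. Consider those r ∈ D for which the image of $C_r$ is a finite-dimensional ℚ-subspace of D.

They include the constants. They include each letter b, because h and hb have the same first letter unless h = 1 or h = b⁻¹. They are closed under sums, products and inverses, because

$$C_{rr'}(g)=C_{r'}(gr)+C_r(g)r',\qquad C_{r^{-1}}(g)=-C_r(gr^{-1})r^{-1}.$$

So they form all of D.

For a ∈ Σ we have $\partial_{ua}g=a^{-1}P_a(u^{-1}g)$, which gives part 1. Taking g = 1 in part 1 shows that the quotients of r span a finite-dimensional space, which gives part 2. Finally $P_\varepsilon r=C_r(1)\in D$, and the mirror argument gives part 3. ∎

## 3 A Skeleton for Linear Series

If a deterministic grammar generates f, then Lemma 1 gives

$$\overline{\partial_uf}=\overline{G}_{q(u)}\,c(u)\,s(u) \tag{2}$$

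when there is a run on u, and $\overline{\partial_uf}=0$ otherwise. So the nonzero vectors $\overline{\partial_uf}$ fall into finitely many similarity classes. This is a coarse form of the finite index property of [dlHO03]. Its advantage is that, by (1), these vectors lie in a D-space of finite dimension for *every* linear series f.

**Proposition 1.** *Let g and g′ be linear series given by grammars.*

1. *It is decidable whether g = 0.*
2. *It is decidable whether g is regular. If it is, an automaton for it can be computed.*
3. *If neither series is regular, it is decidable whether $\bar g=\bar g'ct$ for some c ∈ ℚ∖{0} and t ∈ Φ. If so, c and t can be computed. The reduced form of t is p⁻¹s with p, s ∈ Σ\*, and g′ − (g′/p)p is regular.*

*Proof.* See the appendix.

Part 1 also lets us compute all ℚ-linear relations among finitely many linear series. We evaluate them on more and more strings until every surviving relation passes the test.

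**Proposition 2.** *There is a computable function ℓ(n, |Σ|) with the following property. Let $T_a$, for a ∈ Σ, be endomorphisms of a right D-space of dimension at most n. Put $T_{ua}=T_aT_u$, and let v be a vector. If the nonzero vectors $T_uv$ fall into finitely many similarity classes, then each class is reached by a string of length less than ℓ(n, |Σ|).*

*Proof.* See the appendix.

So finiteness is decidable whenever vanishing and similarity are: we check whether every class reached at length ℓ is also reached by a shorter string. For matrices and vectors over ℚ, similarity is proportionality. This special case is known from [BS23].

**Definition 1 (Skeleton).** A *skeleton* for f is a complete deterministic finite automaton with the following data.

- Each state i has a linear series $H_i$. The series of the initial state is f.
- Each transition from i to j on a letter a has a weight c ≠ 0 and an *output* z ∈ Σ\*, such that $\partial_aH_i-cH_jz$ is regular. If $H_j$ is regular, then z = λ.

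Put σ(λ) = λ and σ(ua) = zσ(u), where z is the output of the last transition. If u leads to state i, then $\overline{\partial_uf}$ is a nonzero rational multiple of $\bar H_i\sigma(u)$. We call u *live* if $\partial_uf$ is not regular. This depends only on the state reached, and prefixes of live strings are live.

**Proposition 3.** *There is an algorithm that, given a linear series f, either builds a skeleton for f or correctly reports that f is not deterministic.*

*Proof.* By Propositions 1 and 2 we can decide whether the vectors $\overline{\partial_uf}$ have finitely many classes. If not, f is not deterministic, by (2).

Otherwise choose a quotient $g_i$ of f in each class. Let $T_i$ be the set of t ∈ Φ for which some $\overline{\partial_uf}$ is a nonzero rational multiple of $\bar g_it$. The transitions between classes present $T_i$ as a rational subset of Φ. By Benois' theorem [Ben69], its reduced words form a computable regular language.

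By Proposition 1, each of these words has the form p⁻¹s, and the part of $g_i$ on strings not ending in p is regular. If f is deterministic, (2) shows that $T_i\subseteq B\Sigma^*$ for a finite set B ⊆ Φ, so only finitely many p occur. We test this, and reject if it fails.

Of any two such p, one is a suffix of the other. Otherwise no string would end in both, and $g_i$ would be regular. If $p_i$ is the longest, then $p_iT_i\subseteq\Sigma^*$. Let $r_i$ be the longest common prefix of $p_iT_i$, and put $H_i=(g_i/p_i)r_i$. Then $\bar H_i=\bar g_ip_i^{-1}r_i$. With this representative, $T_i$ is replaced by a set $T_i'\subseteq\Sigma^*$ whose longest common prefix is empty.

Suppose $\overline{\partial_aH_i}=\bar H_jct$, with t = p⁻¹s reduced. Then $tT_i'\subseteq T_j'\subseteq\Sigma^*$. If p ≠ λ, this forces s = λ and makes p a common prefix of $T_i'$, which is impossible. So t is a string, and we take it as the output.

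Finally add a sink with series 0, which receives the transitions whose quotient is regular, and an initial state with series f. The outputs of the initial state are empty or lie in the sets $T_j'$. ∎

The skeleton nearly fixes the right-hand output of every deterministic grammar for f.

**Lemma 2.** *Suppose that f has a skeleton and is generated by a deterministic grammar G. There is a constant $C_G$ such that, for every live u, G has a run on u, and s(u) and σ(u) become equal after at most $C_G$ initial letters are deleted from each. Moreover, $|s(u)|\ge|\sigma(u)|-C_G$ whenever G has a run on u.*

*Proof.* For live u, (2) shows that the run exists and that s(u)σ(u)⁻¹ is determined by q(u) and the state of the skeleton. It therefore takes finitely many values. For other u, note that σ stops growing after the last live prefix. ∎

We do not know $C_G$ in advance. The bounds computed in the next section must not depend on it.

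## 4 Deciding Determinism

Fix a skeleton for f, and let M ≥ 1 bound the lengths of its outputs. For d ≥ 0 write $\sigma(u)=t\,\sigma_d(u)$, where the *buffer* t has length min(d, |σ(u)|). Put

$$K^d_u=(\partial_uf)/\sigma_d(u).$$

**Lemma 3.** *Given d, it is decidable whether the series $K^d_u$ take finitely many values up to nonzero scalars. They do if f is deterministic. When they do, one can compute a finite automaton $\mathcal A_d$ whose state after u determines the state of the skeleton, the buffer, and $K^d_u$ up to a nonzero scalar.*

*Proof.* Compute a finite-dimensional space $R_d$ of regular series that is closed under both quotients and contains the strings t and the series $(\partial_aH_i-cH_jz)t$, for all transitions and all |t| ≤ d.

If a transition changes the buffer from t to t′, then zt = t′z′ for some z′, and $K^d_{ua}=(\partial_aK^d_u)/z'$. By induction, $K^d_u\in\mathbb QH_it+R_d$. Take the direct sum of these spaces over all pairs (i, t). Each letter acts on it by a computable linear map. Proposition 2 now gives the test and the automaton.

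Suppose that a deterministic grammar G generates f. Choose a finite set Y of strings such that the elements of these spaces are determined by their values on Y. It suffices to show that, for y, y′ ∈ Y, the ratio of the weights of

$$w=uy\sigma_d(u)\quad\text{and}\quad w'=uy'\sigma_d(u)$$

takes finitely many values as u varies, when both weights are nonzero.

Let κ ≤ κ′ be the centres of w and w′. If κ ≥ |u|, then both centres are at most $|u|+\max(|y|,|y'|)+C_G$, by Lemma 2. If κ < |u|, then $|w|=\kappa+|s(u_{\le\kappa})|$ and $|w'|\ge\kappa'+|s(u_{\le\kappa})|$, so κ′ − κ ≤ |y′|. In both cases the two derivations consist of a common part followed by boundedly many rules. This leaves finitely many ratios. ∎

The next lemma concerns strings that disagree with the output of the skeleton. For a string w, let m(w) be the largest m for which we can write

$$w=w_{\le m}\;r\;\sigma(w_{\le m}).$$

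Such a factorization then exists for all smaller m too. For m = m(w), we call r the *residue* of w.

**Lemma 4.** *One can compute a number E with the following property. Suppose that f is deterministic, w ∈ supp f, m = m(w), and r is the residue of w. If m ≤ k ≤ m + |r| − M, then $|\sigma(w_{\le k})|-|\sigma(w_{\le m})|\le E$.*

*Proof.* See the appendix.

We now try to build a deterministic grammar by removing as much of σ(u) as the support allows.

**Definition 2 (Greedy parser).** Put τ(λ) = λ. Let τ(ua) be the longest suffix of σ(ua) such that

$$\operatorname{supp}f\cap ua\Sigma^*\tau(u)\ \subseteq\ ua\Sigma^*\tau(ua).$$

Put $J_u=(\partial_uf)/\tau(u)$. The *delay* after u is δ(u) = |σ(u)| − |τ(u)|. The *configuration* after u consists of the state of the skeleton, the string σ(u)τ(u)⁻¹, and $J_u$ up to a nonzero scalar.

Since τ(u) itself satisfies the inclusion, τ(ua) = zτ(u) for some string z = z(u, a). By construction,

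$$J_u=J_u(\lambda)+\sum_a a\,J_{ua}\,z(u,a). \tag{3}$$

A configuration determines its successors. By Proposition 1 they can be computed and compared.

The delay need not be bounded. Take the palindromes w over {a, b}, with weights proportional to $4^{-|w|}$. They have a skeleton with one state, and σ(aᵏ) = aᵏ. Every power of a is in the support, so τ(aᵏ) = λ and δ(aᵏ) = k. The next result shows that this series is not deterministic.

**Proposition 4.** *Given the skeleton, E and $\mathcal A_E$, one can compute a number Δ such that, if f is deterministic, then δ(u) ≤ Δ for all u.*

*Proof.* See the appendix.

**Algorithm 1** Deciding determinism

**Require:** a weighted linear grammar generating f

**Ensure:** a deterministic grammar for f, or rejection if none exists

1. Build a skeleton by Proposition 3, or reject.
2. Compute E by Lemma 4. Build $\mathcal A_E$ by Lemma 3, or reject.
3. Compute Δ by Proposition 4. Build $\mathcal A_\Delta$ by Lemma 3, or reject.
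4. Explore the configurations reachable by the greedy parser. Reject as soon as a delay exceeds Δ.
5. Return the grammar given by (3), with one non-terminal for each nonzero $J_u$ up to scalars.

*Proof of Theorem 1.* The cited results justify every rejection.

If δ(u) ≤ Δ, then $J_u=K^\Delta_u/t$ for some string t with |t| ≤ Δ. So once step 3 has succeeded, only finitely many configurations have delay at most Δ, and step 4 terminates.

If step 4 does not reject, choose one representative among the nonzero $J_u$ on each line, including $J_\lambda=f$. Equations (3) for these representatives are the equations of a deterministic grammar. By induction on the length of strings they have a unique solution, so this grammar generates f. The stochastic statement follows from Section 2.2. ∎

**Corollary 1.** *It is decidable whether a stochastic linear grammar with rational probabilities is equivalent to a stochastic deterministic finite automaton.*

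*Proof.* This holds exactly when the left quotients of its series lie on finitely many lines. Decide regularity by Proposition 1, then apply Proposition 2 to the space spanned by the quotients. ∎

## 5 Discussion and Conclusion

The class of [dlHO03] is thus a decidable part of the stochastic linear languages with rational probabilities. A grammar can fail to belong to it in three ways. Its non-regular part may have infinitely many classes, its weights may need unbounded memory, or its right-hand output may be delayed without bound. Algorithm 1 detects each of them in finite time.

The weights are essential, as Greibach's argument [Gre68] shows. It is undecidable whether a linear language L equals Σ\* [BB74]. Let N ⊆ Σ\* be an inherently ambiguous linear language, and consider the linear language L#Σ\* ∪ Σ\*#N. If L = Σ\*, it is regular and has a deterministic linear grammar. If w ∉ L, its quotient by w# is N. It then has no unambiguous grammar, and hence no deterministic one.

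Two questions remain open here. The first is complexity. Our bound in Proposition 2 is a tower of exponentials, far above polynomial space. The second is the extension to arbitrary stochastic context-free grammars. Equation (1) uses linearity, and the equivalence problem for general stochastic grammars is interreducible with multiplicity equivalence of context-free grammars [FJKW14].

## References

[AM03] C. Allauzen and M. Mohri. Efficient algorithms for testing the twins property. *J. Automata, Languages and Combinatorics*, 8:117–144, 2003.

[BB74] B. S. Baker and R. V. Book. Reversal-bounded multipushdown machines. *J. Computer and System Sciences*, 8:315–332, 1974.

[Ben69] M. Benois. Parties rationnelles du groupe libre. *C. R. Acad. Sci. Paris, Sér. A*, 269:1188–1190, 1969.

[BR11] J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

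[BS23] J. P. Bell and D. Smertnig. Computing the linear hull: Deciding Deterministic? and Unambiguous? for weighted automata over fields. In *Proceedings of LICS*, 2023.

[Cho77] C. Choffrut. Une caractérisation des fonctions séquentielles et des fonctions sous-séquentielles en tant que relations rationnelles. *Theoretical Computer Science*, 5:325–337, 1977.

[CO94] R. Carrasco and J. Oncina. Learning stochastic regular grammars by means of a state merging method. In *Proceedings of ICGI*, pages 139–150, 1994.

[Coh73] P. M. Cohn. The word problem for free fields. *J. Symbolic Logic*, 38:309–314, 1973. Correction and addendum in volume 40, 1975.

[Coh95] P. M. Cohn. *Skew Fields*. Cambridge University Press, 1995.

[dlHO02] C. de la Higuera and J. Oncina. Inferring deterministic linear languages. In *Proceedings of COLT*, pages 185–200, 2002.

[dlHO03] C. de la Higuera and J. Oncina. Identification with probability one of stochastic deterministic linear languages. In *Proceedings of ALT*, 2003.

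[DR97] G. Duchamp and C. Reutenauer. Un critère de rationalité provenant de la géométrie non commutative. *Inventiones Mathematicae*, 128:613–622, 1997.

[FJKW14] V. Forejt, P. Jančar, S. Kiefer, and J. Worrell. Language equivalence of probabilistic pushdown automata. *Information and Computation*, 237:1–11, 2014.

[Fli70] M. Fliess. Sur le plongement de l'algèbre des séries rationnelles non commutatives dans un corps gauche. *C. R. Acad. Sci. Paris, Sér. A*, 271:926–927, 1970.

[FW65] N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.*, 16:109–114, 1965.

[Gre68] S. Greibach. A note on undecidable properties of formal languages. *Mathematical Systems Theory*, 2:1–6, 1968.

[HK91] T. Harju and J. Karhumäki. The equivalence problem of multitape finite automata. *Theoretical Computer Science*, 78:347–355, 1991.

[Jac77] G. Jacob. Un algorithme calculant le cardinal, fini ou infini, des demi-groupes de matrices. *Theoretical Computer Science*, 5:183–204, 1977.

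[Lev31] J. Levitzki. Über nilpotente Unterringe. *Mathematische Annalen*, 105:620–627, 1931.

[Lew74] J. Lewin. Fields of fractions for group algebras of free groups. *Trans. Amer. Math. Soc.*, 192:339–346, 1974.

[Moh97] M. Mohri. Finite-state transducers in language and speech processing. *Computational Linguistics*, 23:269–311, 1997.

[MS77] A. Mandel and I. Simon. On finite semigroups of matrices. *Theoretical Computer Science*, 5:101–111, 1977.

[Pre26] Deciding determinizability and unambiguizability of ℚ-weighted automata in polynomial space. Preprint, arXiv:2612.22120, 2026.

[Sén01] G. Sénizergues. L(A) = L(B)? Decidability results from complete formal systems. *Theoretical Computer Science*, 251:1–166, 2001.

[Ser07] J.-P. Serre. Bounds for the orders of the finite subgroups of G(k). In *Group Representation Theory*. EPFL Press, 2007.

## 6 Appendix

### 6.1 Proof of Proposition 1

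**Part 1.** Write g = Fv with v ≠ 0. Let W ⊆ Dⁿ be the right D-span of the vectors $A_uv$. Compute a basis of W consisting of vectors $A_{u_j}v$, with $u_1=\lambda$. Define a D-linear map φ: W → D by $\varphi(A_{u_j}v)=-b_{u_j}v$. We claim that g = 0 if and only if

$$\varphi(z)=F(\lambda)z+\sum_a a\bigl(\varphi(A_az)+b_az\bigr)\quad\text{for all }z\in W. \tag{4}$$

This condition can be checked on the basis.

By (1), the map z ↦ Fz satisfies (4). If g = 0, then (1) also shows that this map agrees with φ on the basis. So φ satisfies (4).

Conversely, assume (4) and put θ(z) = Fz − φ(z). Then $\theta(z)=\sum_aa\,\theta(A_az)$. Since φ(v) = 0, for every k we get

$$g=\theta(v)=\sum_{|u|=k}u\,\theta(A_uv).$$

Extend θ linearly to Dⁿ, so that $\theta(z)=\sum_i\theta_iz_i$ with fixed $\theta_i\in\mathbb M$. The entries of $A_uv$ are series on Σ\*. So every term on the right has degree at least k − C, for a constant C independent of k. Hence g = 0.

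For the other two parts, let I be the set of polynomials x such that both x and $A_x$ have zero constant term. It is a two-sided ideal of finite codimension.

**Lemma 5.** *Given x ∈ I, put $A=A_x$. One can compute a nonzero polynomial h in one variable such that $\Psi=\partial_{h(x)}F$ satisfies $\Psi A^nz=0$ for every z ∈ Dⁿ with Fz ∈ D.*

*Proof.* Put $F_k=\partial_{x^k}F$ and

$$\beta_k=F_{k+1}-F_kA=\partial_{x^k}(FA+b_x)-(\partial_{x^k}F)A.$$

The entries of $\beta_k$ lie in the finite-dimensional span of the left quotients of the entries of A and $b_x$. So $\beta_k$ is determined by its values on a computable finite set of strings. Each of these values is a fixed linear combination of entries of $F(x^kw)$ and $F(x^{k+1}w)$, for finitely many w.

The sequence $F(x^kw)$ satisfies a computable linear recurrence. To see this, let ξ be a commuting variable. Take the product of the grammar with an automaton for (ξx)\*w in which every cycle carries a factor ξ, and erase the letters. This gives a linear fixed-point system over ℚ[ξ] for $\sum_kF(x^kw)\xi^k$, whose matrix is nilpotent at ξ = 0. The sum is therefore a computable rational function.

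We can thus find $h=\sum_jh_j\xi^j\ne0$ with $\sum_jh_j\beta_{k+j}=0$ for all k ≥ 0. It follows that

$$\partial_{h(x)x^k}F=\Psi A^k\quad\text{for all }k.$$

Suppose Fz ∈ D. By Lemma 1, the elements $(\partial_yF)z$, for all polynomials y, lie in one finite-dimensional ℚ-space. In particular the elements $\Psi A^kz$ do. Their least degrees tend to infinity, because A has zero constant term. So they vanish for all large k.

The D-spans of $\{A^kz:k\ge K\}$ form a decreasing chain, in which each is the image of the previous one under A. The chain is therefore constant from K = n on. Hence $\Psi A^nz=0$. ∎

**Part 2.** We run two searches in parallel. The first enumerates weighted automata and compares them with g, using part 1.

The second enumerates finite sets P of strings. For each it takes a common row F with $\partial_pg=Fv_p$ for all p ∈ P. It then enumerates x in the corresponding ideal I, and tests whether $\Psi A_x^nv_p\ne0$ for some p ∈ P. This series is linear, so part 1 applies. By Lemma 5, success proves that g is not regular.

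Suppose that the second search never succeeds. We show that g is regular. The D-span W of all $\overline{\partial_ug}$ has finite dimension. Choose P so that the $\overline{\partial_pg}$ with p ∈ P span W.

Let N = {z ∈ Dⁿ : Fz ∈ D}. By Lemma 1 and (1), it is invariant under every $A_x$. For x ∈ I, the equality $\Psi A_x^nv_p=0$ gives $h(A_x)A_x^nv_p\in N$. Write $h=\xi^jh_1$ with $h_1(0)\ne0$. The matrix $h_1(A_x)$ is invertible and preserves N, so it maps N onto N. Thus $A_x^{n+j}v_p\in N$, and $\partial_x$ is nilpotent on W.

Levitzki's theorem [Lev31] states that a multiplicative semigroup of nilpotent matrices over a skew field is nilpotent. So some power of I annihilates W. In a finitely generated algebra, powers of an ideal of finite codimension have finite codimension. Hence the vectors $\overline{\partial_ug}$ span a finite-dimensional space over ℚ.

Let Q be a column of quotients of g, including g, whose images span this space. By Lemma 1,

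$$Q=\rho+\sum_aaB_aQ,$$

with ρ regular and the $B_a$ constant. So $Q=(\sum_aaB_a)^*\rho$ is regular.

**Part 3.** Run the second search for g, with F chosen so that also $\partial_pg'=Fv_p'$. It ends with $\Psi A_x^nv_p\ne0$.

If $\bar g=\bar g'ct$, then $F(v_p-v_p'ct)\in D$. Lemma 5 gives

$$\Psi A_x^nv_p=(\Psi A_x^nv_p')\,ct.$$

Multiplication by t must then send the shortest strings of one support to those of the other. This leaves a computable finite list of candidates (c, t). In each, t has reduced form p⁻¹s, where the strings p and s do not begin with the same letter.

A candidate is correct exactly when $gs^{-1}-cg'p^{-1}\in D$. The terms of $gs^{-1}$ outside Σ\* end in the inverse of the first letter of s, and similarly for $g'p^{-1}$. By Lemma 1, the condition is therefore equivalent to the regularity of the three linear series

$$g-(g/s)s,\qquad g'-(g'/p)p,\qquad g/s-c\,(g'/p).$$

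Part 2 decides this. ∎

### 6.2 Proof of Proposition 2

We first treat groups. We use a classical bound of Blichfeldt and Schur (see [Ser07]): for r ≤ n, a finite subgroup of $\mathrm{PGL}_r(\mathbb Q((\xi)))$ has order at most (2n²)!. Indeed, its action by conjugation on matrices is faithful and has integer traces. Its order therefore divides the product of r² − t over the distinct traces t ≠ r².

**Lemma 6.** *Let Γ be a group of automorphisms of a right D-space W of dimension at most n. Every finite orbit of Γ on similarity classes has at most n(2n²)! elements.*

*Proof.* Choose representatives $g_i$ of the classes in the orbit. For α ∈ Γ write

$$\alpha g_i=g_{\alpha i}\,\theta(\alpha,i),$$

where θ(α, i) is a nonzero rational multiple of an element of Φ, called its *word part*. Let Γ₀ be the normal subgroup of finite index that fixes every class in the orbit. Each $\chi_i=\theta(\cdot,i)$ is a homomorphism on Γ₀. For β ∈ Γ₀,

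$$\chi_{\alpha i}(\alpha\beta\alpha^{-1})=\theta(\alpha,i)\,\chi_i(\beta)\,\theta(\alpha,i)^{-1}. \tag{5}$$

Say that i and j have the same *type* if $\chi_i$ and $\chi_j$ are conjugate by a nonzero element of D. Taking least terms, we may choose that element in Φ. The lines $g_iD$ are simple modules for the joint action of Γ₀ and D, and lines of different types are not isomorphic. So there are at most n types.

By (5), Γ permutes the types, and the stabilizer of a type is transitive on its indices. It suffices to show that a type has at most (2n²)! indices. Keep the indices of one type, and replace Γ by its stabilizer. Rescale the $g_i$ so that all $\chi_i$ equal one homomorphism χ. Let H ≤ Φ be the group of word parts of χ(Γ₀).

*Case H ≠ 1.* The centralizer Z of H in Φ is trivial or infinite cyclic. Let C be the centralizer of H in D. Conjugation by an element of H is an order automorphism of the support of any element of C. That support is well ordered, so it is fixed pointwise. Thus C consists of series supported on Z, and is a commutative field that embeds in ℚ((ξ)).

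The set

$$U=\{g\in W:\ \beta g=g\chi(\beta)\text{ for all }\beta\in\Gamma_0\}$$

is a C-space containing the $g_i$. In a minimal D-linear relation among elements of U, normalized to have one coefficient 1, all coefficients commute with χ(Γ₀). So $\dim_CU\le n$.

Let $t_\alpha$ be the word part of θ(α, 1). By (5), it normalizes H and hence Z. It centralizes Z, because conjugation preserves the order. Again by (5), the map $g\mapsto(\alpha g)t_\alpha^{-1}$ is a C-linear automorphism of U, and $t_{\alpha\alpha'}$ differs from $t_\alpha t_{\alpha'}$ by an element of Z. We obtain a homomorphism $\Gamma\to\mathrm{PGL}_C(U)$. It is trivial on Γ₀, so its image is finite.

If α is in the kernel, then $\alpha g_1=g_1\mu t_\alpha$ for some μ ∈ C. A power of α lies in Γ₀, so a power of μ is a monomial. A Laurent series over ℚ with this property is itself a monomial. Hence α fixes the class of g₁. The number of indices is therefore at most the order of the image, which is at most (2n²)!.

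*Case H = 1.* On the stabilizer of index 1, the word part of θ(·, 1) is a homomorphism to Φ with finite image, so it is trivial. Choose the representatives $g_i$ in Γg₁. Then all θ(α, i) are rational numbers.

Let U be the ℚ-span of the $g_i$. Since Γ₀ acts on U by scalars, the algebra 𝒮 ⊆ End(U) spanned by Γ is semisimple, by Maschke's theorem.

Each D-linear form on W restricts to a map U → 𝕄, that is, to a series with coefficients in the dual of U. Let U₀ be the span of the least nonzero coefficients of these series. It is invariant under Γ. Forms with ℚ-independent least coefficients are left D-independent, so dim U₀ ≤ n.

The algebra 𝒮 acts faithfully on U₀. Otherwise a nonzero idempotent e ∈ 𝒮 would annihilate U₀. Choose a form φ such that φ∘e is nonzero on U. This map is also the restriction of a D-linear form. Its least coefficient lies in U₀ and is fixed by e, a contradiction.

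So an element of Γ that acts as a scalar on U₀ acts as a scalar on U, and fixes every class. The number of indices is again at most the order of a finite subgroup of PGL(U₀). ∎

*Proof of Proposition 2.* We follow the rank argument of [MS77, Jac77]. Put

$$\gamma=n(2n^2)!,\qquad \ell_0=1,\qquad \ell_{r+1}=\ell_r\bigl(\gamma|\Sigma|^{\ell_r}+1\bigr).$$

Let u be a shortest string reaching its class. Its prefixes then reach distinct classes. We show by induction that every factor x of u of length $\ell_r$ has rank $T_x\le n-r$. The case r = 0 is clear.

Cut a factor of length $\ell_{r+1}$ into blocks of length $\ell_r$. Some block y occurs γ + 1 times, so the factor contains $y\,x_1y\cdots x_\gamma y$. Suppose that its rank is at least n − r. Then its rank equals that of $T_y$, and each $T_{x_jy}$ restricts to an automorphism of the image of $T_y$.

These automorphisms permute the finitely many reachable classes in that image. The prefixes of u ending at the γ + 1 occurrences of y give distinct classes in one orbit of the group they generate. This contradicts Lemma 6.

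Since $T_uv\ne0$, we conclude that $|u|<\ell_n$. ∎

### 6.3 Proof of Lemma 4

Assume k > m, and put $p=w_{\le m}$. Write r = avy with a ∈ Σ and |av| = k − m, so that |y| ≥ M. Let z be the output of the transition on a after p. By the maximality of m, the string y does not end in z.

Let e be the restriction of $\partial_aK^0_p$ to the strings that do not end in z. Then e(vy) ≠ 0. Since $\partial_aK^0_p\in\mathbb QH_jz+R_0$, the series e is a restriction of an element of R₀. Its left quotients therefore span a space of dimension at most (M + 1) dim R₀. Let N be this bound times the number of states of the skeleton. We show that fewer than N transitions have nonempty output along v. Then E = MN works.

To a string v′ associate the vector (state after pav′) ⊗ $\partial_{v'}e$. Let $Y_j$ be the span of these vectors over the strings v′ along which at least j outputs are nonempty. The spaces $Y_j$ decrease. Moreover $Y_{j+1}$ is determined by $Y_j$: we apply one transition with nonempty output and then any string. So $Y_j=Y_N$ for all j ≥ N.

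Suppose that v has N or more nonempty outputs. Then for every j there is a string v′ with at least 2j nonempty outputs and e(v′y) ≠ 0. The string

$$w'=p\,a\,v'\,y\,\sigma(p)$$

is in supp f and does not end in zσ(p). Let u be its prefix that ends at the j-th nonempty output along v′. Then u is live, and

$$|\sigma(u)|\ge|\sigma(p)|+j,\qquad |w'|\ge|u|+j+|\sigma(p)|.$$

Let κ be the centre of w′ in a deterministic grammar G for f. Consider a prefix u′ of u of length at most κ. Then s(u′) is a suffix of w′. If u′ is longer than p, then σ(u′) ends in zσ(p), which is not a suffix of w′. Otherwise |σ(u′)| ≤ |σ(p)|. In both cases Lemma 2 gives

$$|s(u')|,\ |\sigma(u')|\ \le\ |\sigma(p)|+M+C_G.$$

Take $j>M+C_G$. If κ ≥ |u|, the choice u′ = u contradicts the lower bound on |σ(u)|. If κ < |u|, the choice $u'=w'_{\le\kappa}$ contradicts the lower bound on |w′| = κ + |s(u′)|. ∎

### 6.4 Proof of Proposition 4

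Assume throughout that a deterministic grammar G generates f. A large delay first forces a string of the support at every step. We then show that these strings lie along a periodic string, and that there are too many of them to have distinct centres in G.

**Lemma 7.** *If δ(u) > E + M², then uτ(u) ∈ supp f, and*

$$u\,\tau(u)=u_{\le m}\;y\;\sigma_E(u_{\le m})$$

*for some m ≤ |u| and some y with |y| ≤ M + E.*

*Proof.* Let bτ(u) be the suffix of σ(u) that is one letter longer than τ(u). By the maximality of τ(u), some string w = u x τ(u) in the support has x empty or not ending in b. Then m₀ = m(w) is less than |u|. Let r be the residue of w, and put $\sigma_0'=\sigma(u_{\le m_0})$.

Suppose $|\tau(u)|\ge|\sigma_0'|$. Then |u| ≤ m₀ + |r|. Lemma 4 bounds by E the output between positions m₀ and max(m₀, |u| − M). At most M further steps remain, so δ(u) ≤ E + M², a contradiction.

Hence $|\tau(u)|<|\sigma_0'|$. So w ends in bτ(u), which forces x = λ and |u| > m₀ + |r|. Take m = max(m₀, m₀ + |r| − M). Then $w=u_{\le m}r'\sigma_0'$ with |r′| ≤ M. By Lemma 4, $\sigma_E(u_{\le m})$ is obtained from $\sigma_0'$ by deleting at most E initial letters. ∎

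We use the theorem of Fine and Wilf [FW65] in the following form. If two factors of a string have periods π and π′ and overlap in at least π + π′ positions, then their union has period gcd(π, π′).

Below, the constants in O(·) are computable from M, E and the number of states of $\mathcal A_E$. They do not depend on G. We choose X large, then Δ₀ large in terms of X, then Δ large in terms of Δ₀. All these choices are effective.

**A stretch of growing delay.** Suppose that u is a shortest string with δ(u) > Δ. Its last output is nonempty, so u is live. The delay grows by at most M per step. Consider the final stretch of positions k at which $\delta(u_{\le k})>\Delta_0$. For each of them, Lemma 7 gives a string

$$w_k=u_{\le k}\,\tau(u_{\le k})=u_{\le m_k}\,y_k\,\sigma_E(u_{\le m_k})\in\operatorname{supp}f.$$

The lengths $|w_k|$ strictly increase. Put $\Lambda(i)=i+|\sigma(u_{\le i})|$. Its increments lie between 1 and M + 1, and

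$$|w_k|=\Lambda(k)-\delta(u_{\le k})=\Lambda(m_k)+O(1). \tag{6}$$

In particular $m_{k'}\ge m_k-O(1)$ for k′ > k. The *lag* $l_k=k-m_k$ therefore grows by at most O(1) per step, and

$$\frac{\delta(u_{\le k})}{M+1}-O(1)\le l_k\le\delta(u_{\le k})+O(1).$$

For large Δ, the lag rises by at least X along the stretch. Choose k₀ < k₁ in the stretch with $l_{k_1}-l_{k_0}\ge X$ and k₁ − k₀ minimal. Then

$$l_{k_0}<l_k\le l_{k_0}+X+O(1)\quad\text{for }k_0<k\le k_1.$$

So $|m_{k+1}-m_k|$ is O(X) for k₀ ≤ k < k₁, and is O(1) for k = k₀.

**Periodicity.** The strings $w_k$ and $w_{k+1}$ both begin with $u_{\le k}$. Both end in $\sigma_E(u_{\le\min(m_k,m_{k+1})})$, which in $w_k$ starts after a position $b_k=m_k+O(1)$. Comparing the two occurrences of this suffix shows that $u_{(b_k,k]}$ has period $|w_{k+1}|-|w_k|$. By (6), this period is O(X), and it is O(1) for k = k₀.

Consecutive factors $u_{(b_k,k]}$ overlap in at least Δ₀/(M + 1) − O(1) positions. For large Δ₀, the theorem of Fine and Wilf shows that all of $u_{(b_{k_0},\,k_1-1]}$ has a period of size O(1).

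Extend $u_{\le k_1-1}$ with this period to an infinite string ω. There are a position $b=m_{k_0}+O(1)$ and a number π = O(1) such that both ω and the run of $\mathcal A_E$ on ω have period π from b on. Since the lag is large, b + π < k₁, so every prefix of ω is live. Let η = O(1) be the number of letters output in one period. Define Λ along ω. Then Λ(i + π) = Λ(i) + π + η for i ≥ b.

**Counting.** Among the indices k₀ ≤ k < k₁, discard those with $m_k<b+\pi(\pi+1)$. By (6) there are O(1) of them. At least

$$k_1-k_0-O(1)\ \ge\ m_{k_1}-m_{k_0}+X-O(1)$$

strings $w_k$ remain. Their lengths are distinct and lie in an interval of length

$$\frac{\pi+\eta}{\pi}\,(m_{k_1}-m_{k_0})+O(1).$$

If these lengths took at most π residues modulo π + η, there would be at most $m_{k_1}-m_{k_0}+O(1)$ of them. For large X, we can therefore select π + 1 remaining strings whose lengths have distinct residues. In particular η > 0.

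**Pumping.** Take a selected $w_k$, and put $m=m_k$ and $y=y_k$. By the periodicity of the run, there is a string z of length η such that

$$\sigma_E(\omega_{\le m+j\pi})=z^j\,\sigma_E(\omega_{\le m})\quad\text{for all }j\ge0,$$

and $\sigma_E(\omega_{\le m})$ begins with $z^{\pi+1}$.

The string $y\,\sigma_E(\omega_{\le m})$ begins with $\omega_{(m,k]}$, whose length $l_k$ is large. So the infinite string yzzz⋯ agrees with the part of ω after position m on at least |y| + π + η letters. By the theorem of Fine and Wilf, the two are equal.

Now put

$$w_{k,j}=\omega_{\le m+j\pi}\;y\;\sigma_E(\omega_{\le m+j\pi}).$$

This string is in supp f, because $\mathcal A_E$ has the same state after m and after m + jπ letters. Its length is $|w_k|+j(\pi+\eta)$. It agrees with ω on its first m + jπ + j letters.

Let κ be its centre in G. For i ≤ min(κ, m + jπ + j),

$$i+|s(\omega_{\le i})|\ \le\ |w_{k,j}|=\Lambda(m+j\pi)+O(1),$$

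with equality if i = κ. By Lemma 2, the left side is within $C_G$ of Λ(i). So for all large j,

$$|\kappa-m-j\pi|\le C_G+O(1)\qquad\text{and}\qquad w_{k,j}=\omega_{\le\kappa}\,s(\omega_{\le\kappa}).$$

Thus the centre determines the string.

Let k range over the π + 1 selected indices, and j over J consecutive large values. This gives (π + 1)J strings of distinct lengths. Their centres are distinct, and lie in an interval of length πJ + C, where C does not depend on J. This is impossible for large J. Hence δ(u) ≤ Δ for all u. ∎
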